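# Byzantine-Robust Offline Reinforcement Learning: Minimax Rates and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning needs little data per agent when many agents pool their logs, but some of those logs may be fabricated. We consider a tabular Markov decision process with $S$ states, $A$ actions and horizon $H$. Each of $m$ agents contributes $n$ episodes with single-policy concentrability $C$, and an adversary replaces the logs of an $\alpha$ fraction of the agents. The best known suboptimality bound has a contamination term of order $\alpha H^2\sqrt{SC/n}$. We show that the minimax rate is $H\sqrt{C/n}\,(\alpha+\sqrt{SH/m})$, up to logarithmic factors and a term of order $1/n$. The leading cost of contamination is therefore free of $S$. Efficient algorithms cannot always attain this rate: under the planted clique conjecture, they can require $(SH)^{1/2-o(1)}$ times more episodes per agent. We give a polynomial-time algorithm that matches our conditional lower bound over a wide range of parameters and is minimax optimal once $m\ge SAH/\alpha^2$. To our knowledge, this is the first computational-statistical gap for policy learning in tabular Markov decision processes.

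## 1 Introduction

Offline reinforcement learning (RL) chooses a policy from previously logged experience. The logs often come from many users or devices, none of which holds enough data alone. When all of them are trustworthy, the tabular problem is well understood, and pessimistic value iteration is both efficient and minimax optimal [RZM+21, XJW+21, LSC+24].

Untrusted contributors complicate the problem. A coalition can make the best action look slightly worse in every state, by an amount that no single state reveals. Detecting such an attack requires comparing agents across many states at once. The relevant comparisons are indexed by the unknown optimal policy, so there are exponentially many of them.

### 1.1 Problem setup

Consider an episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Throughout, $k=SH$. At a triple $x=(h,s,a)$, the reward and next state $(r,s')$ are drawn from an unknown law $P_x$. We take $r\in\{0,1\}$, since rewards in $[0,1]$ reduce to this case by randomized rounding.

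Policies are Markov and may be randomized. We write $d^\pi(x)$ for the probability that $\pi$ visits $x$, and $\mathrm{Sub}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$ for its suboptimality.

There are $m$ independent agents. Agent $i$ logs $n$ independent episodes of an unknown policy $\mu_i$, and these policies may differ.

**Assumption 1 (Coverage).** Some deterministic optimal policy $\pi^*$, with occupancy $d^*=d^{\pi^*}$, satisfies $d^*\le C\,d^{\mu_i}$ for all $i\in[m]$.

An adversary inspects all the logs and replaces at most $\alpha m$ of them arbitrarily, where $\alpha\le 1/10$. The other agents are *honest*. The learner knows $\alpha$, receives the resulting logs, and outputs a policy $\hat\pi$.

### 1.2 A motivating gap in the number of states

It is convenient to write bounds in the form
$$\mathrm{Sub}(\hat\pi)=\tilde O\big(H\sqrt{C\Gamma/n}\big).$$
Accuracy $\epsilon$ then takes about $\Gamma\cdot CH^2/\epsilon^2$ episodes per agent. Without contamination, the optimal value is $\Gamma=k/m$ [XJW+21, LSC+24].

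Chen, Zhang, Zhang, Wang and Zhu [CZZ+23] introduced the contaminated problem. Their algorithm, Byzan-PEVI, applies a robust estimator to each triple separately. For equal batches and a common logging distribution, the leading term of their bound has
$$\Gamma=kH\,(\alpha^2+1/m).$$
The usual two-point argument shows only that $\Gamma\gtrsim\alpha^2$. However many agents participate, these bounds remain a factor $SH^2$ apart. For constant $\alpha$, the upper bound is no better than what one honest agent could achieve alone. This leads to the following question.

> *Must the cost of Byzantine agents grow with the number of states, and does the answer change if the learner has to run in polynomial time?*

### 1.3 Our contributions

Our answer is expressed through
$$\Gamma_0=\alpha^2+\frac km,\qquad \Gamma_1=\Gamma_0+\alpha\psi_1,\qquad \psi_1=\min\Big\{\frac{k}{\sqrt m},\ \sqrt{\frac{kA}{m}}+\frac{kA}{m}\Big\}.$$

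(i) **Negative results for efficient algorithms.** Under the bipartite planted clique conjecture, every polynomial-time algorithm has
$$\Gamma\ge k^{-o(1)}\,\alpha\sqrt{k\min\{A,C,k\}/m}.$$
This can exceed $\Gamma_0$ by a factor $k^{1/2-o(1)}$. The ordinary planted clique conjecture already implies a gap of that size (Theorem 1).

(ii) **The minimax rate and an efficient algorithm.** The minimax value of $\Gamma$ is $\Gamma_0$, and $\Gamma_1$ is attainable in polynomial time (Theorems 2 and 6). Both upper bounds carry an additional term $\tilde O(H^6S^2C/n)$. The value $\Gamma_1$ matches our lower bounds for efficient algorithms when $\min\{A,C\}\ge k$, and also when $A\le C$ and $m\ge kA$.

### 1.4 Related works

**Robust reinforcement learning.** The closest work is [CZZ+23]. Its guarantee also covers uneven batch sizes and suboptimal comparators, which we do not treat. Kwon et al. [KECM22] study contextual bandits with adversarial users and propose MDPs as a future problem. With uniform contexts, uniform play and rewards of bounded variance, they obtain error $O(\sqrt{\alpha A/n})$ from $\tilde O(SA/\alpha)$ users through high-dimensional robust estimation. Corruption of individual transitions is studied in [ZCZS22], and robust federated Q-learning with a generative model in [MM26].

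**Robust estimation.** Learning from untrusted batches was introduced in [QV18] and made efficient in [JO20]. Our estimator combines iterative reweighting [CDG19, DM22], stability arguments [DK23], and the semidefinite relaxation used for sparse means in [BDLS17]. We calibrate it with a covariance computed within each source, a technique of Tian, Li and Avella Medina [TLA26]. In our problem, entries may be missing, and the vector being estimated depends on a value function that the adversary can influence.

**Pessimism.** Penalties that couple different states appear in [ZHH+22, LMS22]. Ours is the sum of an $\ell_1$ and an $\ell_2$ penalty on the occupancy measure, with a second-order correction.

**Computational lower bounds.** A computational-statistical gap is known for RL with linear function approximation [KLLM22]. Robust sparse mean estimation has a statistical query lower bound [DKS17] and a reduction from a partite form of planted clique [BB20]. Our reduction uses Gaussianization and cloning [MW15, BBH18], together with the linear-map technique of [BB20], which we apply with sparse random matrices.

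### 1.5 Notation and organization

We write $\circ$ for the entrywise product and $\|z\|_{2,k}$ for the Euclidean norm of the $k$ entries of $z$ that are largest in magnitude. The Hellinger distance is $D(P,Q)=\|\sqrt P-\sqrt Q\|_2$. The letter $c$ and the symbols $\lesssim,\asymp$ refer to absolute constants. For a failure probability $\delta$, set $\iota=c_0\log(2mnSAH/\delta)$ with $c_0$ sufficiently large. The notation $\tilde O$ hides powers of $\iota$. Polynomial time means polynomial in $m,n,S,A,H$ and $\log(1/\delta)$. As is customary, reductions use real arithmetic and Gaussian sampling.

Section 2 gives the computational lower bound. Section 3 gives the minimax lower bound and the algorithms, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Negative results for polynomial-time algorithms

### 2.1 Hardness assumptions

We say that a test *succeeds* if its two error probabilities sum to at most $1/2$ for all large input sizes.

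**Conjecture 1 (Planted clique).** No randomized polynomial-time test succeeds in distinguishing $G(N,1/2)$ from the same graph with a clique planted on $o(\sqrt N)$ random vertices.

**Conjecture 2 (Bipartite planted clique [BB20]).** Let $N_1,N_2$ be polynomially related and let $\kappa_j=o(\sqrt{N_j})$. No randomized polynomial-time test succeeds in distinguishing a uniform matrix in $\{0,1\}^{N_1\times N_2}$ from one with an all-ones submatrix planted on $\kappa_1$ random rows and $\kappa_2$ random columns.

### 2.2 A computational lower bound

**Theorem 1.** Consider a sequence of parameters with $k\to\infty$, $S\ge4$, $H\ge3$ and $A,C\ge2$. Suppose that $m,n,A,C$ are at most polynomial in $k$, and that
$$m\ge k^{\Omega(1)},\qquad \alpha^2m\ge1,\qquad n\ge kC\log^2k.$$
Put $A_0=\min\{A,\lfloor C\rfloor,k\}$ and fix $\zeta>0$. Under Conjecture 2, no polynomial-time algorithm guarantees
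$$\mathrm{Sub}(\hat\pi)\le k^{-\zeta}H\Big(\frac Cn\cdot\alpha\sqrt{\frac{kA_0}{m}}\Big)^{1/2}\tag{1}$$
with probability $0.9$ on every instance. If $m\asymp kA_0$, Conjecture 1 suffices.

**Remark 1.** The condition $\alpha^2m\ge1$ loses nothing, since otherwise $\alpha\sqrt{kA_0/m}\le k/m$. The attack in the proof never looks at the honest data. Each bad agent simply runs the logging policy in a different MDP.

## 3 Robust offline learning through joint estimation

### 3.1 Minimax lower bound

**Theorem 2.** Let $S\ge4$, $H\ge3$, $A,C\ge2$ and $n\ge kC$. Every algorithm has $\mathbb E\,\mathrm{Sub}(\hat\pi)\gtrsim H\sqrt{C\Gamma_0/n}$ on some instance.

### 3.2 Pessimistic planning with a joint penalty

Subtracting a separate confidence width at each triple charges for contamination once per state. We instead penalize the occupancy measure as a whole. The planner uses a rough pilot model and a more accurate estimate of one vector of Bellman targets. For now, both are black boxes.

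**Algorithm 1 (Pessimistic planning).** The input is a pilot model $\hat P$ with radii $\beta_x\in[1/n,1]$.

1. Set $\phi_{H+1}=0$. For $h=H,\dots,1$ and $x=(h,s,a)$, define
$$f_x(r,s')=r+\phi_{h+1}(s'),\qquad \phi_h(s)=\frac1n\Big\lfloor n\max_a\big(\hat P_xf_x-3H\sqrt{\beta_x}\big)_+\Big\rfloor.$$
Write $\phi(x)=\phi_h(s)$.
2. Obtain an estimate $\hat y$ of the vector $y_x=P_xf_x$, together with scales $\lambda_x\ge0$ and a radius $\eta$.
3. Over the occupancy measures $q$ of $\hat P$, maximize $\langle q,\hat y-\phi\rangle-\mathrm{pen}(q)$, where
$$\mathrm{pen}(q)=\eta\Big(\|\lambda\circ q\|_2+\frac{\|\lambda\circ q\|_1}{\sqrt k}\Big)+\sum_xq(x)\Big\{\frac2H\big(\hat P_xf_x-\phi(x)\big)^2+37H^3\beta_x\Big\}.$$
4. Return $\hat\pi_h(a\mid s)\propto q(h,s,a)$, choosing arbitrarily at states of zero mass.

Step 3 is a second-order cone program. We write $\hat d^\pi$ for the occupancy of $\pi$ under $\hat P$.

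**Assumption 2 (Estimation error).** For all $x$, $D(\hat P_x,P_x)\le3\sqrt{\beta_x}$. Moreover, $\hat y-y=\lambda\circ z+e$ with $\|z\|_{2,k}\le\eta$ and $|e_x|\le H\beta_x$.

**Theorem 3.** Under Assumption 2, $\mathrm{Sub}(\hat\pi)\le2\,\mathrm{pen}(\hat d^{\pi^*})$.

### 3.3 Joint robust mean estimation

A deterministic policy is supported on at most $k$ triples, so we test the agents along $k$-sparse directions. Let $\mathcal M$ be one of
$$\mathcal M_0=\{vv^\top:\|v\|_2\le1,\ \|v\|_0\le k\},\qquad \mathcal M_1=\Big\{M\succeq0:\operatorname{tr}M\le1,\ \sum_{j,j'}|M_{jj'}|\le k\Big\}.$$
Put $\|z\|_M^2=z^\top Mz$ and $\|z\|_{\mathcal M}=\sup_{M\in\mathcal M}\|z\|_M$. Since $\mathcal M_0\subseteq\mathcal M_1$,
$$\|z\|_{2,k}\le\|z\|_{\mathcal M}\le\sqrt k\,\|z\|_\infty.\tag{2}$$
Both classes are closed under $M\mapsto\Lambda M\Lambda$ for diagonal $\Lambda$ with $\|\Lambda\|\le1$.

**Algorithm 2 (Reweighting with missing entries).** The input consists of vectors $Y_1,\dots,Y_m$, binary masks $b_1,\dots,b_m$, and a reference matrix $0\preceq\hat\Sigma\preceq I$. In each coordinate, at most $\alpha m$ masks vanish. Start from $\nu=0$, repeat the following steps $\lceil\iota\rceil$ times, and return $\nu$.

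1. Set $R_i=b_i\circ(Y_i-\nu)$.
2. Over $w\in[0,1]^m$ with $\sum_i(1-w_i)\le\alpha m$, minimize
$$\max_{M\in\mathcal M}\Big\langle M,\ \frac1m\sum_iw_iR_iR_i^\top-\hat\Sigma\Big\rangle.$$
3. Replace $\nu$ by $\nu+\frac1m\sum_iw_iR_i$.

For $\mathcal M_1$, step 2 is a semidefinite program of polynomial size.

**Definition 1 (Stability).** Vectors $\xi_1,\dots,\xi_m$ are $(\delta_1,\delta_2)$-stable about $\Sigma$ if every $u\in[0,1]^m$ with $\sum_i(1-u_i)\le2\alpha m$ satisfies
$$\Big\|\frac1m\sum_iu_i\xi_i\Big\|_{\mathcal M}\le\delta_1,\qquad \sup_{M\in\mathcal M}\Big|\Big\langle M,\frac1m\sum_iu_i\xi_i\xi_i^\top-\Sigma\Big\rangle\Big|\le\delta_2.$$

**Theorem 4.** Suppose that $(\xi_i)$ is $(\delta_1,\delta_2)$-stable about $\hat\Sigma$, and that $b_i\circ(Y_i-\nu^*)=\xi_i$ for every honest $i$. Then
$$\|\nu-\nu^*\|_{\mathcal M}\lesssim0.95^{\iota}\|\nu^*\|_{\mathcal M}+\delta_1+\sqrt{\alpha\delta_2}+\alpha.$$

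### 3.4 Pilot model and variance estimation

It remains to construct the inputs. Take $(\mathcal M,\Gamma)$ to be $(\mathcal M_0,\Gamma_0)$ or $(\mathcal M_1,\Gamma_1)$, and let $\gamma=\min\{1,\sqrt\Gamma\}$. For each power of two $\ell\in[S\iota,n]$, *block $\ell$* of an agent at $x$ consists of the outcomes of its visits to $x$ numbered $\ell,\dots,2\ell-1$.

**Algorithm 3 (Pilot model and Bellman targets).**

1. Let $n_x$ be the largest $\ell$ whose block at $x$ is incomplete for at most $\alpha m$ agents. If there is none, call $x$ *uncovered*, set $\beta_x=1$ and $\lambda_x=\hat y_x=0$, and choose $\hat P_x$ arbitrarily.
2. For covered $x$, set $\beta_x=S\iota/n_x$. Let $b_{ix}$ indicate that agent $i$ completed block $n_x$, and let $\bar P_{ix}$ be the empirical law of that block. Choose $\hat P_x$ among these laws so that more than $m/2$ of them lie within Hellinger distance $2\sqrt{\beta_x}$. If this is impossible, choose it arbitrarily.
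3. Given $\phi$ from Algorithm 1, set, for covered $x$,
$$\hat\sigma_x^2=\operatorname{Var}_{\hat P_x}(f_x),\qquad \lambda_x^2=\frac{\hat\sigma_x^2+H^2\beta_x/\gamma^2}{n_x},\qquad Y_{ix}=\frac{\bar P_{ix}f_x}{\lambda_x},\qquad \hat\Sigma=\operatorname{diag}\Big(\frac{\hat\sigma_x^2}{n_x\lambda_x^2}\Big).$$
4. Run Algorithm 2 on the covered coordinates. Return $\hat y=\lambda\circ\nu$ and $\eta=c\,\iota\sqrt\Gamma$, with $c$ sufficiently large.

**Theorem 5.** With probability at least $1-\delta/2$, the output of Algorithm 3 satisfies Assumption 2.

Bounding the penalty in Theorem 3 now gives our main guarantee.

**Theorem 6.** Under Assumption 1, with probability at least $1-\delta$,
$$\mathrm{Sub}(\hat\pi)=\tilde O\Big(H\sqrt{\frac{C\Gamma}{n}}+\frac{H^6S^2C}{n}\Big).$$
With $\mathcal M_0$ this holds for $\Gamma=\Gamma_0$. With $\mathcal M_1$ it holds for $\Gamma=\Gamma_1$, and the algorithm runs in polynomial time. Neither version needs to know $C$.

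**Remark 2 (Optimality).** Suppose that $n\ge CH^{10}S^4/\Gamma_0$, so that the first term dominates.

- The version with $\mathcal M_0$ matches Theorem 2 for every $m$ and $\alpha\le1/10$.
- The efficient version also matches Theorem 2 if $m\le\alpha^{-2}$ or $m\ge k\min\{A,k\}/\alpha^2$. It always satisfies $\Gamma_1\lesssim\sqrt k\,\Gamma_0$.
- If $\min\{A,C\}\ge k$, or if $A\le C$ and $m\ge kA$, then $\psi_1\asymp\sqrt{kA_0/m}$. Under the hypotheses of Theorem 1, no efficient algorithm then improves on $\Gamma_1$ by a polynomial factor.

### 3.5 Examples

The table gives the order of $\Gamma$ in three settings.

| Setting | Byzan-PEVI bound | Best in polynomial time | Minimax |
|---|---|---|---|
| $m\ge kA/\alpha^2$ | $\alpha^2kH$ | $\alpha^2$ | $\alpha^2$ |
| $A=C=m=k,\ \alpha=0.1$ | $kH$ | $k^{1/2}$ | $1$ |
| $A=C=k,\ m=k^2,\ \alpha=k^{-1/2}$ | $H$ | $k^{-1/2}$ | $k^{-1}$ |

The first row is unconditional. Up to a factor $k^{o(1)}$, the polynomial-time entry of the second row is optimal under Conjecture 2, and that of the third row under Conjecture 1.

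## 4 Discussion

The statistical cost of Byzantine agents does not depend, to leading order, on the number of states. Efficient algorithms achieve this once there are enough agents. With an intermediate number of agents, a dependence on the state space returns for purely computational reasons.

Several questions remain. Outside the regimes of Remark 2, our bounds for efficient algorithms need not match. The $1/n$ term comes from estimating a full pilot model, and we do not claim that it is tight. Finally, our reduction uses the fact that the data are logged in advance, so it does not apply to a learner that can choose the agents' policies adaptively.

## Appendix A: Technical details of Section 2

### A.1 A family of hard MDPs

Fix an integer $2\le A_0\le\min\{A,C\}$. Let $H_0=\lfloor H/3\rfloor$ and $k_0=(S-3)H_0\asymp k$. The MDP has a waiting state $s_1$, absorbing states *win* and *lose*, and $S-3$ decision states.

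At step 1, every action other than 1 leads to *lose*. Otherwise, at each step $h\le H_0$, the waiting state moves to a uniform decision state with probability $1/(H_0-h+1)$. The step and state of the decision form a *context* $t$, which is uniform on $k_0$ values.

In context $t$, an action $a\le A_0$ leads to *win* with probability $P(t,a)$ and to *lose* otherwise. Other actions lead to *lose*. The only rewards are unit rewards in *win* at steps $H_0+2,\dots,H$, of which there are at least $H/3$.

All agents use the same logging policy. It takes action 1 at step 1 with probability $A_0/C$, is uniform on $[A_0]$ at decision states, and takes action 1 elsewhere. Every trajectory of the natural optimal policy is exactly $C$ times less likely under this policy, so Assumption 1 holds. An episode visits a given pair $(t,a)$ with probability $1/(k_0C)$.

Moving the mass of actions above $A_0$ to action 1 can only improve a policy. After this change,
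$$\mathrm{Sub}(\pi)\ge\frac{H}{3k_0}\sum_t\Big\{\max_aP(t,a)-\sum_a\pi(a\mid t)P(t,a)\Big\}.\tag{3}$$

### A.2 Proof of Theorem 1

Let $p=k_0A_0$ and $L=\log^2k$. Choose $\kappa_1\asymp\sqrt m\,k^{-\zeta/2}$ and $\kappa_2\asymp\sqrt p\,k^{-\zeta/2}$. Decreasing $\zeta$ strengthens the theorem, so assume that $\zeta\le1/4$ and $\kappa_1\to\infty$.

From an algorithm satisfying (1), we build a test for an $m\times p$ binary matrix. The test works for any planted row and column sets $I_1,I_2$ with $\kappa_j/2\le|I_j|\le2\kappa_j$, which contradicts Conjecture 2. When $m\asymp p$, it also contradicts Conjecture 1. Indeed, take the off-diagonal block of a graph on $m+p$ vertices with a planted clique of size $\lceil\sqrt{m+p}\,k^{-\zeta/2}\rceil$, and let $\kappa_1,\kappa_2$ be the expected numbers of clique vertices on the two sides.

**Step 1: Gaussian entries.** Let $\varphi$ be the standard normal density. Replace each 1 by a draw from $N(1/L,1)$. Replace each 0 by a draw from the density proportional to $(2\varphi(z)-\varphi(z-1/L))_+$, obtained by rejection sampling.

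The truncation acts only where $z\gtrsim L$. A fair bit is therefore mapped to within total variation $e^{-cL^2}$ of $N(0,1)$. Up to total variation $o(1)$, the resulting matrix $X$ has independent unit-variance Gaussian entries. Its mean is $0$ in the null case and $L^{-1}\mathbf 1_{I_1}\mathbf 1_{I_2}^\top$ in the planted case.

**Step 2: Random linear maps.** Set $\rho_1=\alpha/(4\kappa_1)$ and $\rho_2=1/(A_0\kappa_2)$. Draw $G\in\{0,1\}^{m\times m}$ with independent Bernoulli$(\rho_1)$ entries, and let $U=\rho_1\mathbf 1\mathbf 1^\top-G$. Draw $W\in\{0,\pm1\}^{p\times p}$ with independent entries, each sign having probability $\rho_2/2$.

We have $m\rho_1\gtrsim\alpha\sqrt m\ge1$ and $p\rho_2\gtrsim\sqrt{k_0/A_0}\gtrsim1$. By the matrix Bernstein inequality, both
$$\tilde U=\frac{U}{L\sqrt{m\rho_1}}\quad\text{and}\quad\tilde W=\frac{W}{L\sqrt{p\rho_2}}$$
have operator norm at most 1 with probability $1-o(1)$. If not, the test answers "null".

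The noise in $\tilde UX\tilde W^\top$ has known covariance $\tilde U\tilde U^\top\otimes\tilde W\tilde W^\top\preceq I$. Add independent Gaussian noise with the complementary covariance. The resulting matrix $Z$ has independent unit-variance Gaussian entries. Its mean is $0$ in the null case and $\tau uv^\top$ in the planted case, where
$$u=U\mathbf 1_{I_1},\qquad v=W\mathbf 1_{I_2},\qquad \tau^2=\frac{4\kappa_1\kappa_2}{L^6\alpha mk_0}.$$

**Step 3: Episodes.** Identify rows with agents and columns with pairs $j=(t,a)$. Let $n_0=\lceil2n/(k_0C)\rceil$. Append $2n_0-1$ fresh standard normals to $Z_{ij}$, and apply an orthogonal matrix whose first column is constant and positive. This gives $2n_0$ independent variables with law $N(\mathbb EZ_{ij}/\sqrt{2n_0},1)$.

Simulate the logging policy of Appendix A.1. The signs of the first $n_0$ variables decide the outcomes of the successive visits of agent $i$ to $j$. Since $n/(k_0C)\ge L$, a Chernoff bound shows that no list runs out, with probability $1-o(1)$. If one does, the test answers "null".

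Let $Z'_{ij}$ be the sum of the other $n_0$ variables divided by $\sqrt{n_0}$. Given $(I_1,I_2,G,W)$, the matrix $Z'$ is independent of the episodes. It has independent unit-variance Gaussian entries and mean $\mathbb EZ/\sqrt2$.

**Step 4: The planted case is a valid instance.** Call agent $i$ honest if $G_{ij}=0$ for all $j\in I_1$. Honest agents share the value $u_i=\rho_1|I_1|\in[\alpha/8,\alpha/2]$. Every other agent has $|u_i|\ge1/2$.

Agents are bad independently, each with probability in $[\alpha/9,\alpha/2]$, and $\alpha m\to\infty$. With probability $1-o(1)$, at most $\alpha m$ agents are therefore bad, and $\|u\|_2^2\gtrsim\alpha m$.

Let $\Phi$ be the standard normal distribution function. All honest agents act in the MDP with $P(j)=\Phi(\epsilon v_j)$, where
$$\epsilon^2=\frac{\tau^2\rho_1^2|I_1|^2}{2n_0}\asymp L^{-6}k^{-\zeta}\,\frac Cn\,\alpha\sqrt{\frac pm}.$$
In particular, $\epsilon^2\lesssim k^{-\zeta}$, and the right side of (1) is $o(H\epsilon)$.

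The $v_j$ are independent symmetric integers with $\mathbb P(v_j\ge1)\gtrsim1/A_0$ and $\mathbb Ev_j^2\le2/A_0$. With constant probability, $v_{t,1}\le0$ and $v_{t,a}\ge1$ for some $a\ge2$. By symmetry,
$$\mathbb E\max_av_{t,a}=\tfrac12\,\mathbb E\big(\max_av_{t,a}-\min_av_{t,a}\big)\gtrsim1.$$
This maximum has second moment at most 2. Chebyshev and Chernoff bounds show that, with probability $1-o(1)$, $\sum_t\max_av_{t,a}\gtrsim k_0$ and $\|v\|_\infty\le L$. On this event, $P(j)=\frac12+\epsilon v_j/\sqrt{2\pi}+o(\epsilon)$ uniformly in $j$.

**Step 5: The test.** Run the algorithm and view its policy as a vector $\pi\in\mathbb R^p$, so that $\|\pi\|_2^2\le k_0$. Answer "planted" if
$$\|Z'\pi\|_2^2/\|\pi\|_2^2>m+L\sqrt m.$$
In the null case the statistic is $\chi^2_m$, so the error probability is $o(1)$.

In the planted case, (1), (3) and Step 4 give $\langle\pi,v\rangle\gtrsim k_0$ with probability at least $0.9-o(1)$. Given such a $\pi$, the statistic is noncentral $\chi_m^2$ with noncentrality
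$$\frac{\tau^2\|u\|_2^2\langle\pi,v\rangle^2}{2\|\pi\|_2^2}\gtrsim\tau^2\alpha mk_0\asymp L^{-6}k^{-\zeta}\sqrt{mp}\gg L\sqrt m.$$
By Chebyshev's inequality it exceeds the threshold with probability $1-o(1)$. The two error probabilities sum to at most $0.1+o(1)$, a contradiction. ∎

## Appendix B: Technical details of Section 3

For $f$ with values in $[0,H]$ and $D=D(P,Q)$, we use
$$|Pf-Qf|\le\min\{HD,\ 2\,\mathrm{sd}_P(f)D+HD^2\},\qquad|\mathrm{sd}_P(f)-\mathrm{sd}_Q(f)|\le HD.\tag{4}$$
The first bound holds because total variation is at most $D$. For the second, integrate $f-Pf$ against
$$Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2.\tag{5}$$
The third follows from $\mathrm{sd}_Q(f)\le\|\sqrt Q(f-Pf)\|_2$, the triangle inequality and symmetry.

### B.1 Proof of Theorem 2

Use Appendix A.1 with $A_0=2$, $P(t,1)=\frac12$ and $P(t,2)=\frac12+\Delta v_t$, where $v\in\{\pm1\}^{k_0}$.

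Without contamination, two vectors $v$ that differ in one sign give laws at Kullback–Leibler divergence $O(mn\Delta^2/(k_0C))$. Take $\Delta=c\sqrt{k_0C/(mn)}$ with $c$ small. Assouad's lemma and (3) give a lower bound of order $H\Delta$.

Next compare $v=\mathbf 1$ with $v=-\mathbf 1$, taking $\Delta=c\alpha\sqrt{C/n}$. By Pinsker's inequality, the two laws of one agent's log can be coupled to differ with probability at most $\alpha/8$. Under $v=\mathbf 1$, the adversary substitutes the coupled logs whenever at most $\alpha m$ of them differ. By Markov's inequality, this happens with probability at least $7/8$. The observed law is then within total variation $1/8$ of the clean law under $v=-\mathbf 1$. Le Cam's argument and (3) again give order $H\Delta$. ∎

### B.2 Proof of Theorem 3

Fix a policy $\pi$, and put $d=d^\pi$, $q=\hat d^\pi$ and $\omega=(\sqrt d-\sqrt q)^2$. Let $d_h,q_h$ be the restrictions to step $h$. The triangle and data-processing inequalities give
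$$D(d_{h+1},q_{h+1})\le D(d_h,q_h)+3\langle d_h,\beta\rangle^{1/2}.$$
The same holds with $q_h$ in the last term. Since $d_1=q_1$, iterating and applying Cauchy–Schwarz gives
$$\|\omega\|_1\le9H^2\min\{\langle d,\beta\rangle,\langle q,\beta\rangle\}.\tag{6}$$

Let $\theta=y-\phi$, so that $|\theta_x|\le H$. Telescoping gives $V_1^\pi(s_1)-\phi_1(s_1)=\langle d,\theta\rangle$. By (5) and the AM–GM inequality,
$$|\langle d-q,\theta\rangle|\le\langle q,\theta^2\rangle/H+2H\|\omega\|_1.$$
By (4), $\theta_x^2\le2(\hat P_xf_x-\phi(x))^2+18H^2\beta_x$.

Outside its $k$ largest entries, $z$ is bounded by $\eta/\sqrt k$ in absolute value. Hence
$$|\langle q,\hat y-y\rangle|\le\eta\big(\|\lambda\circ q\|_2+\|\lambda\circ q\|_1/\sqrt k\big)+H\langle q,\beta\rangle.$$
Combining these bounds with (6), every policy satisfies
$$\big|V_1^\pi(s_1)-\phi_1(s_1)-\langle\hat d^\pi,\hat y-\phi\rangle\big|\le\mathrm{pen}(\hat d^\pi).$$
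Apply this to $\hat\pi$ and $\pi^*$, and use the optimality of $\hat d^{\hat\pi}$ in step 3 of Algorithm 1. ∎

### B.3 Proof of Theorem 4

Consider one iteration. Let $z=\nu-\nu^*$ and $R=\|z\|_{\mathcal M}$. For honest $i$, $R_i=\xi_i-b_i\circ z$ and $\|b_i\circ z\|_{\mathcal M}\le R$.

Let $u$ be as in Definition 1 and supported on honest agents. Stability gives $\frac1m\sum_iu_i\|\xi_i\|_M^2\le1+\delta_2$. By Minkowski's inequality, every $M\in\mathcal M$ satisfies
$$\Big|\frac1m\sum_iu_i\|R_i\|_M^2-\langle M,\hat\Sigma\rangle\Big|\le\delta_2+2R\sqrt{1+\delta_2}+R^2\le\Delta:=2(\delta_2+R+R^2).$$

Taking $u$ to be the indicator of the honest agents shows that the optimum in step 2 is at most $\Delta$. Now take $u$ to be the honest part of the minimizer $w$. Subtracting gives $\frac1m\sum_{i\text{ bad}}w_i\|R_i\|_M^2\le2\Delta$ for every $M$.

The new error is
$$z\circ\Big(\mathbf 1-\frac1m\sum_iu_ib_i\Big)+\frac1m\sum_iu_i\xi_i+\frac1m\sum_{i\text{ bad}}w_iR_i.$$
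The entries in parentheses lie in $[0,3\alpha]$. By stability and Cauchy–Schwarz, the norm of the new error is at most
$$3\alpha R+\delta_1+\sqrt{2\alpha\Delta}\le0.95R+\delta_1+2\sqrt{\alpha\delta_2}+100\alpha.$$
Here we used $\alpha\le0.1$ and $2\sqrt{\alpha R}\le0.01R+100\alpha$. Iterating proves the theorem. ∎

### B.4 Stability of sub-Gaussian vectors

Call a random vector *sub-Gaussian* if it is centered and its projections on unit vectors have sub-Gaussian norm at most an absolute constant. Let $\psi_0=\sqrt{k/m}+k/m$. Set $\psi=\psi_0$ for $\mathcal M_0$ and $\psi=\psi_1$ for $\mathcal M_1$.

**Lemma 1.** Let $\xi_1,\dots,\xi_m$ be independent sub-Gaussian vectors of dimension at most $kA\iota$. With probability at least $1-7e^{-k\iota}$, they are stable about $\frac1m\sum_i\mathbb E\xi_i\xi_i^\top$, with
$$\delta_2=c\,\iota^2(\alpha+\psi_0+\psi),\qquad\delta_1=c\sqrt{k\iota/m}+\sqrt{2\alpha\delta_2}.$$

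*Proof.* We use Talagrand's comparison inequality [Ver18, Section 8.6]. If $\xi$ is sub-Gaussian, $g$ is standard normal and $T$ is a symmetric subset of the unit ball, then with probability at least $1-2e^{-t}$,
$$\sup_{a\in T}\langle a,\xi\rangle\lesssim\mathbb E\sup_{a\in T}\langle a,g\rangle+\sqrt t.\tag{7}$$

Write $Q_i(M)=\|\xi_i\|_M^2$. For independent random signs $\varepsilon_i$,
$$\mathbb E\sup_M\Big|\frac1m\sum_i\varepsilon_iQ_i(M)\Big|\lesssim\iota\psi.\tag{8}$$
To see this, let $E=\frac1m\sum_i\varepsilon_i\xi_i\xi_i^\top$. For $\mathcal M_0$, apply Bernstein's inequality on a $1/4$-net of the unit sphere of each support of size at most $k$. For $\mathcal M_1$, use $|\langle M,E\rangle|\le\min\{k\max_{j,j'}|E_{jj'}|,\|E\|\}$. Then apply Bernstein's inequality to the entries and on a net of the whole sphere.

For $I\subseteq[m]$, let $F_I=\sup_M(\sum_{i\in I}Q_i(M))^{1/2}$. Since $\|M\|\le1$, this has the form (7) in the concatenated vector $(\xi_i)_{i\in I}$. Symmetrization and (8), applied to Gaussians on $I$ and zeros elsewhere, bound the second moment of its Gaussian counterpart by $|I|+cm\iota\psi$.

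Apply (7) with $t=k\iota+|I|\log(2m)$ and take a union bound. With probability at least $1-4e^{-k\iota}$, every $I$ satisfies
$$F_I^2\le\tau|I|+c\,\iota(m\psi+k),$$
where $\tau$ is a sufficiently large multiple of $\iota$. Choosing $I=\{i:Q_i(M)>\tau\}$ gives
$$\sup_M\frac1m\sum_i(Q_i(M)-\tau)_+\lesssim\iota(\psi+k/m).\tag{9}$$

Next apply symmetrization, contraction, (8) and the bounded differences inequality to the truncated variables. With probability at least $1-e^{-k\iota}$,
$$\sup_M\Big|\frac1m\sum_i\big(\min\{Q_i,\tau\}-\mathbb E\min\{Q_i,\tau\}\big)\Big|\lesssim\iota\psi+\tau\sqrt{k\iota/m}.$$
Each $Q_i(M)$ has bounded sub-exponential norm, because $M\succeq0$ and $\operatorname{tr}M\le1$. Thus $\mathbb E(Q_i-\tau)_+\le1/m$. For $u$ as in Definition 1, (9) also gives
$$\frac1m\sum_i(1-u_i)Q_i(M)\le2\alpha\tau+c\,\iota(\psi+k/m)\le\delta_2/2.$$
Together these bounds prove the second stability condition.

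The last display and Cauchy–Schwarz give $\|\frac1m\sum_i(1-u_i)\xi_i\|_{\mathcal M}\le\sqrt{2\alpha\delta_2}$. Finally, (7) and (2) give $\|\frac1m\sum_i\xi_i\|_{\mathcal M}\lesssim\sqrt{k\iota/m}$ with probability at least $1-2e^{-k\iota}$. This proves the first condition. ∎

### B.5 Proof of Theorem 5

Generate the clean data by drawing, for each agent and each $x$, a list of $2n$ independent outcomes from $P_x$. Successive visits read successive entries. Every block is then defined, whether or not it is completed. An agent's visit counts at step $h$ depend only on its action randomness and its lists at earlier steps.

**Step 1: The pilot model.** Let $\mathcal E$ be the event that every clean block of length $\ell$ has empirical law within Hellinger distance $\sqrt{S\iota/\ell}$ of the truth. By the method of types and $D^2\le\mathrm{KL}$, a given block fails with probability at most $(\ell+1)^{2S}e^{-S\iota}\le e^{-\iota/2}$. Hence $\mathbb P(\mathcal E)\ge1-\delta/4$.

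At a covered triple, at least $(1-2\alpha)m$ honest agents complete the selected block. On $\mathcal E$, each of their laws qualifies as $\hat P_x$. Any law that qualifies is within $2\sqrt{\beta_x}$ of an honest one. Therefore $D(\hat P_x,P_x)\le3\sqrt{\beta_x}$. For uncovered triples this bound is trivial.

From now on we condition on $\mathcal E$. It is an intersection of events on disjoint blocks, so the blocks remain independent.

**Step 2: A fixed value function.** Fix any $\phi$ whose values $\phi_h(s)$ are multiples of $1/n$ in $[0,H-h+1]$. For $j=(x,\ell)$, put
$$\beta=S\iota/\ell,\qquad\sigma_x^2=\operatorname{Var}_{P_x}(f_x),\qquad\bar\lambda_j^2=(\sigma_x^2+H^2\beta/\gamma^2)/\ell.$$
Let $T_{ij}$ be the average of $f_x$ over the corresponding clean block of agent $i$. Let $b_{ij}$ indicate that the clean log completes this block.

Since $\ell\bar\lambda_j\ge H\sqrt{S\iota}$, Bernstein's inequality gives, before conditioning,
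$$\mathbb P(|T_{ij}-y_x|>t\bar\lambda_j)\le2e^{-t^2/4}\qquad\text{for }t\le3\sqrt{S\iota}.$$
On $\mathcal E$, (4) gives $|T_{ij}-y_x|\le3\sqrt{S\iota}\,\bar\lambda_j$. After conditioning, the tail probability is thus at most $4e^{-t^2/4}$ for all $t$.

Conditioning changes the law of a block by at most $n^{-2}$ in total variation. The conditional mean $\tilde y_j$ and variance $\tilde v_j$ of $T_{ij}$ do not depend on $i$, and
$$|\tilde y_j-y_x|\le H\beta,\qquad|\tilde v_j-\sigma_x^2/\ell|\lesssim H^2/n^2\le\gamma^2\bar\lambda_j^2.\tag{10}$$

Define $\xi_{ij}=b_{ij}(T_{ij}-\tilde y_j)/\bar\lambda_j$. When the coordinates are ordered by step, each $b_{ij}$ is determined before its block is revealed. The coordinates of $\xi_i$ are therefore conditionally sub-Gaussian martingale differences. So the $\xi_i$ are independent sub-Gaussian vectors, and their average covariance is
$$\bar\Sigma=\operatorname{diag}(\bar b_j\tilde v_j/\bar\lambda_j^2),\qquad\bar b_j=\frac1m\sum_i\mathbb Eb_{ij}.$$

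There are at most $(nH+1)^k\le e^{k\iota/2}$ choices of $\phi$. With probability at least $1-\delta/4$, Lemma 1 holds for all of them, and Hoeffding's inequality gives $|\bar b_j-\frac1m\sum_ib_{ij}|\le\sqrt{\iota/m}$ for all $j$. This covers the $\phi$ computed by the algorithm, however the adversary influences it.

**Step 3: The selected coordinates.** For covered $x$, let $j=(x,n_x)$. By (4), $|\hat\sigma_x-\sigma_x|\le3H\sqrt{\beta_x}$. It follows that $\lambda_x\asymp\bar\lambda_j$ and
$$|\hat\sigma_x^2-\sigma_x^2|\le6H\sigma_x\sqrt{\beta_x}+9H^2\beta_x\le12\gamma n_x\bar\lambda_j^2.$$
We also have $\bar b_j\ge1-2\alpha-\sqrt{\iota/m}$.

Let $\Lambda$ be diagonal, with entry $\bar\lambda_j/\lambda_x$ at each selected coordinate and zero elsewhere. Then $\|\Lambda\|\lesssim1$. Padding $\hat\Sigma$ with zeros and using (10), we obtain
$$\|\Lambda\bar\Sigma\Lambda-\hat\Sigma\|\lesssim\gamma+\alpha+\sqrt{\iota/m}.$$
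Recall that $\mathcal M$ is closed under diagonal contractions and that $\alpha(\alpha+\psi_0+\psi+\gamma)\lesssim\Gamma$. The vectors $\Lambda\xi_i$ are therefore stable about $\hat\Sigma$, with $\delta_1^2+\alpha\delta_2\lesssim\iota^2\Gamma$.

For honest agents, $\Lambda\xi_i=b_i\circ(Y_i-\nu^*)$, where $\nu_x^*=\tilde y_j/\lambda_x\in[0,n]$. Since $0.95^\iota n\sqrt k\le\sqrt{k/m}$, Theorem 4 and (2) give $\|\nu-\nu^*\|_{2,k}\le\eta$.

Take $z_x=\nu_x-\nu_x^*$ and $e_x=\tilde y_j-y_x$ on covered triples. Take $z_x=0$ and $e_x=-y_x$ elsewhere. Assumption 2 follows. ∎

### B.6 Proof of Theorem 6

**Step 1: Coverage.** If $nd^*(x)/C\ge8S\iota$, a Chernoff bound shows that every clean log visits $x$ at least $nd^*(x)/(2C)$ times. This holds for all such $x$ with probability at least $1-\delta/2$. These triples are then covered, with $n_x\ge nd^*(x)/(8C)$. The same inequality holds for every other covered triple, because $n_x\ge S\iota$.

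Thus $d^*(x)\beta_x\le8S\iota C/n$ for all $x$. Since $d^*$ has at most $k$ nonzero entries,
$$B:=\langle d^*,\beta\rangle\le\frac{8S^2H\iota C}{n},\qquad\frac{d^*(x)}{n_x}\le\frac{8C}{n}\ \text{ for covered }x.\tag{11}$$

**Step 2: The pilot value function.** Work on the event of Theorem 5. By (4) and backward induction, $g:=V^*-\phi\ge0$. At every $x=(h,s,a)$ in the support of $d^*$,
$$\theta_x=g_h(s)-P_xg_{h+1}\le6H\sqrt{\beta_x}+1/n\le7H\sqrt{\beta_x}.$$
Unrolling this inequality and applying Jensen and Cauchy–Schwarz gives $\mathbb E_{\pi^*}g_h(s_h)^2\le49H^3B$. Hence $\langle d^*,\theta^2\rangle\lesssim H^4B$.

The law of total variance gives $\sum_xd^*(x)\operatorname{Var}_{P_x}(r+V^*_{h+1})\le H^2$. Using $f_x=r+V^*_{h+1}-g_{h+1}$ and (4), we conclude that
$$\langle d^*,\hat\sigma^2\rangle\lesssim H^2+H^4B,\qquad\sum_xd^*(x)\big(\hat P_xf_x-\phi(x)\big)^2\lesssim H^4B.\tag{12}$$

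**Step 3: The penalty.** Let $\omega=(\sqrt{d^*}-\sqrt{\hat d^{\pi^*}})^2$, so that $\hat d^{\pi^*}\le2d^*+2\omega$. The penalty is monotone and sublinear on nonnegative vectors. Therefore
$$\mathrm{pen}(\hat d^{\pi^*})\le2\,\mathrm{pen}(d^*)+2\,\mathrm{pen}(\omega).$$

Sparsity gives $\|\lambda\circ d^*\|_1\le\sqrt k\,\|\lambda\circ d^*\|_2$. By (11) and (12),
$$\|\lambda\circ d^*\|_2^2\lesssim\frac Cn\Big(H^2+\frac{H^4B}{\gamma^2}\Big).$$
Since $\Gamma\le2k$, we have $\eta/\gamma\lesssim\iota\sqrt k$. Thus
$$\mathrm{pen}(d^*)\lesssim\eta H\sqrt{C/n}+\iota H^2\sqrt{kBC/n}+H^3B.$$

For the other term, $\lambda_x\lesssim H/(\gamma\sqrt S)$ gives $\eta\lambda_x\lesssim\iota H^{3/2}$. By (6),
$$\mathrm{pen}(\omega)\lesssim\iota H^3\|\omega\|_1\lesssim\iota H^5B.$$
Substituting (11) and applying Theorem 3 proves the error bound.

**Step 4: Running time.** With $\mathcal M_1$, the algorithm solves $\lceil\iota\rceil$ semidefinite programs and one second-order cone program, all of polynomial size. Solving the former to accuracy $1/m$ adds at most $1/m$ to $\Delta$ in Appendix B.3. Solving the latter to accuracy $1/n$ adds at most $1/n$ to the suboptimality. Neither affects the stated bound. ∎
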